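# Optimal ISS gain of the biased min-consensus protocol, with a lower bound for homogeneous Razumikhin-type Lyapunov functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the input-to-state stability (ISS) estimate of Mo, Yu, Hou and Dasgupta for the biased min-consensus protocol under noise, delays and asynchrony can be improved. Their gain is about $\mathcal DK$, where $\mathcal D$ is the effective diameter, $\zeta$ is their contraction factor and $K=1/(1-\zeta)$. For undirected graphs with parameters $\mathcal D\ge4$ and $\zeta\ge1/3$, we find the worst-case transient and the worst-case gain $\Gamma$ exactly. The latter obeys
$$\Gamma=\mathcal D+2K\ln\min\{\mathcal D,K\}+O(K).$$
One family of trees attains both, and on these trees no algorithm that is exact for constant weights has a smaller gain. The same trees limit the Razumikhin method. If delays are allowed and $\mathcal D\le K$, no homogeneous Razumikhin-type function with the window of the earlier analysis certifies a gain below $0.6(\mathcal D-1)(K-1)$ on all of them. A non-homogeneous function certifies $e\lceil\Gamma\rceil$ with a window of one communication round.

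*Key words:* Input-to-state stability, Razumikhin-type Lyapunov function, shortest path algorithm, lower bounds.

## 1 Introduction

We give an optimal ISS estimate for the biased min-consensus protocol, and a lower bound on the gains that homogeneous Razumikhin-type Lyapunov functions can certify for it. The protocol, also called the adaptive Bellman–Ford algorithm, computes the distance from every node of a weighted graph to a set of sources.

Its asynchronous convergence is classical (Bertsekas & Tsitsiklis 1989), and finite time convergence under delays and asynchrony is studied in (Zhang & Li 2017). Convergence times and ultimate bounds under noise appear in (Mo et al. 2019), and are extended to asynchronous directed networks in (Miller et al. 2025). The times in these two papers involve the ratio of the largest distance to the smallest weight. Their ultimate bounds involve the effective diameter of a graph with shrunken weights, and require the noise to stay below the smallest weight. A continuous time version is treated by small gain arguments in (Mo & Wang 2024).

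On the Lyapunov side, Razumikhin conditions with a long enough window are necessary for exponential stability (Gielen et al. 2013). Related finite-step converse theorems for ISS are in (Geiselhart & Wirth 2016) and (Noroozi et al. 2016). The closest work is (Mo et al. 2023), which proves converse Razumikhin and small gain theorems for exponential ISS and applies them to the protocol. Using the maximum norm and a window of $\mathcal D$ communication rounds, it obtains a contraction by $\zeta$ per window and a gain between $\mathcal DK$ and $\mathcal DK+\mathcal D$. Here $\mathcal D$ and $\zeta$ are parameters of the nominal graph, and $K=1/(1-\zeta)$. Its authors observe a gap between this bound and their simulations, and attribute it to the Lyapunov approach.

This raises two questions. The first is what $\mathcal D$ and $\zeta$ really imply. For $\mathcal D\ge4$ and $\zeta\ge1/3$ we answer it exactly: the best gain is an explicit number $\Gamma$ of order $\mathcal D+K\ln\min\{\mathcal D,K\}$. The improvement comes from the symmetry of the nominal weights. Without symmetry, the order $\mathcal DK$ is optimal.

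The second question is whether a better Lyapunov function would reveal $\Gamma$. When delays are allowed and $\mathcal D\le K$, we determine, within a factor of three, the best worst-case gain certified by homogeneous functions, for each window of at least $\mathcal D-1$ rounds. For the window of (Mo et al. 2023) it is still of order $\mathcal DK$. Thus no change of norm, and no linear rescaling of the subsystems, removes the loss. One must lengthen the window or give up homogeneity.

Section 1.1 fixes the model. Section 2 derives the optimal estimate, and Section 3 treats Razumikhin-type functions. Section 4 compares the bounds numerically, and Section 5 closes the paper. All lemmas are proved in the Appendix.

### 1.1 Notations and Definitions

Write $|\cdot|$ for the maximum norm and $[a]_+=\max\{a,0\}$. Let $\mathcal G=(N,E)$ be a finite connected undirected graph with weights $w_{ij}=w_{ji}>0$, neighbor sets $\mathcal N(i)$ and a nonempty source set $S\subsetneq N$. Let $d_i$ be the distance from $i$ to $S$. The *true constraining nodes* of $i$ form the set $\mathcal C(i)=\{j\in\mathcal N(i):d_i=d_j+w_{ij}\}$. The following two parameters are those of (Mo et al. 2023).

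**Definition 1.** A graph belongs to $\mathbb G(\mathcal D,\zeta)$ if every sequence $i_0,i_1,\dots$ with $i_l\in\mathcal C(i_{l-1})$ has at most $\mathcal D$ nodes, and
$$d_i\le\zeta(d_j+w_{ij}),\qquad \forall i\in N,\ j\in\mathcal N(i)\setminus\mathcal C(i).\tag{1}$$

The sets $\mathbb G(\mathcal D,\zeta)$ grow with both parameters, so the next assumption excludes no graph.

**Assumption 1.** $\mathcal D\ge4$ is an integer and $1/3\le\zeta<1$.

Throughout,
$$h=\mathcal D-1,\qquad K=\frac1{1-\zeta},\qquad \sigma=\frac1\zeta-1=\frac1{K-1},\qquad q=1+\frac\sigma2\in(1,2].$$

With $U(k)$ the set of nodes that update at time $k$, the protocol is
$$\hat d_i(k+1)=\begin{cases}\min\limits_{j\in\mathcal N(i)}\{\hat d_j(k-\tau_{ij}(k))+w_{ij}(k-\tau_{ij}(k))\},& i\in U(k+1)\setminus S,\\ \hat d_i(k),&\text{otherwise.}\end{cases}\tag{2}$$

**Assumption 2.** The delays obey $\tau_{ij}(k)=\tau_{ji}(k)\in\{0,\dots,\bar\tau\}$. Every node lies in at least one of any $\delta+1$ consecutive sets $U(k)$. The weights $w_{ij}(k)=w_{ij}+u_{ij}(k)$ are positive and bounded, and need not be symmetric. The initial estimates $\hat d(k)$, $-\bar\tau\le k\le0$, are nonnegative and vanish on $S$.

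Both assumptions stand throughout, and a *solution* is any trajectory of (2) allowed by Assumption 2. All estimates remain nonnegative. The state is the error $x(k)=\hat d(k)-d$. We put $\|\xi\|=\max_{-\bar\tau\le k\le0}|x(k)|$ and $\|u\|=\sup_{i,j,k}|u_{ij}(k)|$. A *round* consists of $P=\delta+\bar\tau+1$ time steps.

**Definition 2.** A number $\mu$ is an *ISS gain* of (2) on $\mathcal G$ if there is $\beta\in\mathcal{KL}$ such that all solutions obey $|x(k)|\le\beta(\|\xi\|,k)+\mu\|u\|$ for $k\ge0$.

A *walk* $\pi=(i_0,\dots,i_t)$ is a sequence of successively adjacent nodes, with repetitions allowed. We write $w_l=w_{i_{l-1}i_l}$ and $W_l=w_1+\dots+w_l$. The *excess* of $\pi$ is $\ell(\pi)=W_t+d_{i_t}-d_{i_0}\ge0$.

**Definition 3.** A walk is *critical* if $W_{t-1}<d_{i_0}\le W_t$. Its *count* is $t-1+(d_{i_0}-W_{t-1})/w_t$. The largest count of a critical walk is denoted by $\gamma(\mathcal G)$.

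Thus $\gamma(\mathcal G)$ is the largest number of edges, the last counted fractionally, that can be crossed from some node $i$ with the budget $d_i$. A shortest path from a non-source node to $S$ is critical, so it has at most $\gamma(\mathcal G)$ edges.

## 2 The optimal ISS estimate

### 2.1 The extremal trees

Define a sawtooth sequence by $y_0=1$ and
$$y_j=\begin{cases}y_{j-1}/q,&h\nmid j,\\ q\,y_{j-1},&h\mid j,\end{cases}\qquad \omega_j=|y_j-y_{j-1}|,\qquad \Omega_t=\sum_{j=1}^t\omega_j .$$
Let $s_j=\omega_j+y_j-y_{j-1}$. It equals $2\omega_j=\sigma y_{j-1}$ if $h\mid j$, and zero otherwise. Directly from these definitions,
$$\frac{\omega_j}{\omega_{j+1}}\in\{1,q\},\qquad \frac{q-1}{q}y_j\le\omega_j\le(q-1)y_j,\qquad 1-\Omega_t=y_t-\sum_{j=1}^ts_j.\tag{3}$$
For $t=ch+b$ with $0\le b<h$ we have $y_t=q^{-c(h-2)-b}$, and hence
$$\phi(t):=\frac{[1-\Omega_t]_+}{y_t}=\Big[1-\sigma q^{b-1}\sum_{l=0}^{c-1}q^{l(h-2)}\Big]_+ .\tag{4}$$
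In particular, $\phi(t)=1$ for $t<h$, and $\phi(t)=0$ for large $t$. Set
$$T=\min\{t:\Omega_t\ge1\},\qquad \Gamma=T-1+\frac{1-\Omega_{T-1}}{\omega_T}.\tag{5}$$
Then $T=\lceil\Gamma\rceil\ge h$. As $\omega_j\le\omega_1$, we also have $\Gamma\ge1/\omega_1=q/(q-1)=2K-1$.

**Definition 4.** The tree $\mathcal T_L$, $L\ge1$, contains a path $v_0,\dots,v_L$ whose edge $\{v_{j-1},v_j\}$ has weight $\omega_j$. Whenever $h\mid j+1$ or $j=L$, a separate source is joined to $v_j$ by an edge of weight $y_j$.

**Lemma 1.** *The tree $\mathcal T_L$ belongs to $\mathbb G(\mathcal D,\zeta)$, and $d_{v_j}=y_j$. The function $\phi$ is nonincreasing.*

The next lemma gives the size of $\Gamma$.

**Lemma 2.** *There holds $\Gamma=\mathcal D+2K\ln\min\{\mathcal D,K\}+O(K)$, with an absolute implied constant.*

### 2.2 Stability analysis

The main step compares an arbitrary walk with the sawtooth. It uses (1) in both directions of each edge.

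**Lemma 3.** *Let $\mathcal G\in\mathbb G(\mathcal D,\zeta)$. Then $\gamma(\mathcal G)\le\Gamma$, and every walk obeys*
$$d_{i_0}-W_t\le\phi(t)\,d_{i_t},\qquad d_{i_0}-W_t\le q^{-t}d_{i_0}.\tag{6}$$

A long tree $\mathcal T_L$ has a shortest path with $h$ edges, so $\Gamma\ge h$.

We relate solutions to walks by the usual backward tracing (Bertsekas & Tsitsiklis 1989, Mo et al. 2023). Suppose $i\notin S$ has updated at some time in $[1,k]$, as is certain when $k>\delta$. Then
$$\hat d_i(k)=\min_{j\in\mathcal N(i)}\{\hat d_j(k_j)+w_{ij}(k_j)\}$$
for some times $k_j\in[k-P,k-1]$. A *trace* moves from $(i,k)$ to one of the pairs $(j,k_j)$ and repeats. It is *minimizing* if it always selects a minimizer, and *true* if it always selects a true constraining node. It can be continued until it reaches a source or a node that has not yet updated.

**Lemma 4.** *Let $\mathcal G\in\mathbb G(\mathcal D,\zeta)$, and let a trace lead from $(i_0,k)$, $i_0\notin S$, along $\pi$ to $(i_t,k')$.*

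*a) If it is true, then $x_{i_0}(k)\le x_{i_t}(k')+t\|u\|$ and $t\le\min\{h,\gamma(\mathcal G)\}$. Further, $t<h$ unless $i_t\in S$.*

*b) If it is minimizing, put $Z=d_{i_0}-W_t-\hat d_{i_t}(k')=-x_{i_t}(k')-\ell(\pi)$. Then*
$$-x_{i_0}(k)\le Z+t\|u\|,\tag{7}$$
$$-x_{i_0}(k)\le[Z]_++\min\{t,\gamma(\mathcal G)\}\|u\|.\tag{8}$$

We can now state the estimate. Let $n_k=\lfloor(k+\bar\tau)/P\rfloor$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $\mathcal G\in\mathbb G(\mathcal D,\zeta)$. Then for all $k\ge0$,*
$$|x(k)|\le\phi(n_k)\|\xi\|+\gamma(\mathcal G)\|u\|\le\phi(n_k)\|\xi\|+\Gamma\|u\|.\tag{9}$$
*In particular, $|x(k)|\le\Gamma\|u\|$ for $k\ge TP-\bar\tau$.*

*Proof.* Fix $i_0\notin S$. Continue a true trace and a minimizing trace from $(i_0,k)$ as far as possible. A trace that stops outside $S$ does so at an initial value and at a time $k'\le\delta$. It therefore has $t\ge\lceil(k-\delta)/P\rceil=n_k$ steps.

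If the true trace stops in $S$, then $x_{i_0}(k)\le\gamma(\mathcal G)\|u\|$. Otherwise $n_k\le t<h$, so $\phi(n_k)=1$, and Lemma 4a) again gives the required bound on $x_{i_0}(k)$.

If the minimizing trace stops in $S$, then $Z\le0$. Otherwise, as $0\le\phi(t)\le1$,
$$\hat d_{i_t}(k')\ge[d_{i_t}-\|\xi\|]_+\ge\phi(t)(d_{i_t}-\|\xi\|).$$
By (6), $Z\le\phi(t)\|\xi\|\le\phi(n_k)\|\xi\|$. Now (8) bounds $-x_{i_0}(k)$. The second inequality in (9) follows from Lemma 3. ∎

### 2.3 Lower bounds

Neither term of (9) can be reduced. Below, $d'$ denotes the distance vector for positive symmetric weights $w'$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold.*

*a) For every $k\ge0$ and $L>n_k$, some solution on $\mathcal T_L$ has $u=0$, $\|\xi\|>0$ and $|x(k)|=\phi(n_k)\|\xi\|$.*

*b) On every graph $\mathcal G$, the smallest ISS gain of (2) is $\gamma(\mathcal G)$.*

*c) If $L\ge T$ and $y_L\le\omega_T$, as holds for all large $L$, then on $\mathcal T_L$*
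$$\sup_{w'\ne w}\frac{|d'-d|}{|w'-w|}=\gamma(\mathcal T_L)=\Gamma .$$

*Proof.* a) Put $t=n_k$ and $k_j=k-jP$, so that $k_t\in[-\bar\tau,\delta]$. Give $v_t$ the initial estimate zero and all other nodes their true distances. Then $\|\xi\|=y_t$. Let every delay equal $\bar\tau$. For $j\le t$, let $v_j$ update exactly at the times congruent to $k_j+1$ modulo $\delta+1$. The other nodes always update.

Then $\hat d_{v_t}(k_t)=0$. For $j<t$, the last update of $v_j$ up to time $k_j$ occurs at $k_j-\delta\ge1$ and reads time $k_{j+1}$. Hence $\hat d_{v_j}(k_j)\le\hat d_{v_{j+1}}(k_{j+1})+\omega_{j+1}$. It follows that $|x(k)|\ge[1-\Omega_t]_+=\phi(t)y_t$, and Theorem 1 gives equality.

b) By Theorem 1, $\gamma=\gamma(\mathcal G)$ is an ISS gain. Take a critical walk with $t$ steps and count $\gamma=t-1+\theta$, and let $w_m$ be its smallest weight. Then
$$\sum_{l\le m}(w_l-w_m)\le\sum_{l<t}(w_l-w_m)+\theta(w_t-w_m)=d_{i_0}-\gamma w_m .$$
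Lower the weights of its edges by $\epsilon<w_m$, and run (2) from zero estimates, synchronously and without delay. Follow the walk for $m$ steps, then go back and forth on its $m$th edge, stopping if a source is met. This gives, for $k\ge m$,
$$\hat d_{i_0}(k)\le d_{i_0}-\gamma w_m+k(w_m-\epsilon).$$
Any ISS gain $\mu$ thus obeys $\gamma w_m-k(w_m-\epsilon)\le\beta(|d|,k)+\mu\epsilon$. Letting $\epsilon\uparrow w_m$ and then $k\to\infty$ gives $\mu\ge\gamma$.

c) Consider the path from $v_0$ to the source at $v_L$. Lower each of its weights $w$ by $(1-\eta)\min\{w,\omega_T\}$, with $\eta\in(0,1)$. Then $|w'-w|\le\omega_T$. The $\omega_j$ are nonincreasing, so as $\eta\downarrow0$ the length of this path tends to
$$\Omega_{T-1}-(T-1)\omega_T=1-\Gamma\omega_T .$$
Since $d_{v_0}=1$, the supremum is at least $\Gamma$. Conversely, $d'$ is a constant solution of (2) with $u=w'-w$. By Theorem 1 the supremum is at most $\gamma(\mathcal T_L)\le\Gamma$. ∎

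Part c) concerns the distances themselves, so it applies to other algorithms as well.

**Corollary 1.** *Consider any algorithm, distributed or centralized, whose output converges to $d'$ whenever it is given constant positive symmetric weights $w'$. Its asymptotic gain from weight errors to distance errors is at least $\Gamma$ on $\mathcal T_L$ for large $L$.*

**Remark 1.** The logarithm in $\Gamma$ does not depend on large noise. Take $L=T-1$, so that by (3) the smallest weight of $\mathcal T_L$ is $\omega_L$. Lower $\omega_1,\dots,\omega_L$ by $\epsilon=\eta\omega_L$, for any $\eta\in(0,1)$. Since $\Omega_L<1$ and $y_L\le(2K-1)\omega_L$,
$$d_{v_0}-d'_{v_0}\ge L\epsilon-y_L\ge(\Gamma-2K/\eta)\,\epsilon .$$

**Remark 2.** Symmetry of the nominal weights is essential. Take a path $z_0,z_1,\dots,z_{ch}$ with $z_0\in S$, $w_{z_lz_{l-1}}=1$ and very large reverse weights. Join each $z_{lh+1}$ to a source by an edge of weight $\zeta(d_{z_{lh}}+1)$. Both conditions of Definition 1 hold, and
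$$d_{z_{(l+1)h}}=\zeta(d_{z_{lh}}+1)+h-1 .$$
These distances tend to $(\mathcal D-2+\zeta)K$, while noise of size below one makes them arbitrarily small. So the order $\mathcal DK$ is optimal for direction-dependent weights.

**Remark 3.** The quantities used in (Mo et al. 2019) and (Miller et al. 2025) are unbounded on $\mathbb G(\mathcal D,\zeta)$. The ratio of the largest distance to the smallest weight is always at least $\gamma(\mathcal G)$, and it diverges along $\mathcal T_L$.

For the shrunken graph, let $\zeta\ge2/3$ and take a long path with unit weights. Join its first node to a source with weight 1, and every other node with weight 2. This graph lies in $\mathbb G(4,2/3)$, but after all weights shrink by nearly 1, a shortest path visits every node. On a fixed graph with small noise, the ultimate bounds of those papers can still be smaller than $\gamma(\mathcal G)\|u\|$, because Definition 2 covers all noise levels.

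## 3 Gains certified by Razumikhin-type ISS Lyapunov functions

We use the dissipative-form inequality of (Mo et al. 2023), normalized to display the resulting gain.

**Definition 5.** A function $V:\mathbb R^N\to\mathbb R_+$ *certifies the gain $\mu$ with a window of $t$ rounds* if $V\ge|\cdot|$ and there is $\kappa\in[0,1)$ such that, with $M=tP-1$, every solution obeys
$$V(x(k+1))\le\kappa\max_{k-M\le k'\le k}V(x(k'))+(1-\kappa)\mu\|u\|,\qquad \forall k\ge M.\tag{10}$$
It is *homogeneous* if $V(cx)=cV(x)$ for all $c\ge0$.

Iterating (10) gives $\limsup_k|x(k)|\le\mu\|u\|$. In these terms, (Mo et al. 2023) shows that $|\cdot|$ certifies $\mathcal DK$ with a window of $\mathcal D$ rounds. Its converse Lyapunov theorem produces a norm, and its small gain construction produces a homogeneous function whenever the subsystem functions are norms.

### 3.1 The lower bound for homogeneous functions

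We assume neither convexity nor continuity of $V$, and allow it to depend on the graph. This generality is possible because delays can confine the error to one node at a time. Let $\mathbf 1_l$ be the unit vector of $v_l$.

**Lemma 5.** *Suppose $\bar\tau\ge1$ and $0\le j<j+t\le L$. Given $p_{j+t}\in[0,y_{j+t}]$ and $\nu_l\in[0,\omega_l)$, define*
$$p_{l-1}=[p_l+\nu_l-s_l]_+,\qquad j<l\le j+t.\tag{11}$$
*Then some solution on $\mathcal T_L$ has $\|u\|\le\max_l\nu_l$ and $x(tP)=-p_j\mathbf 1_j$, while each of $x(0),\dots,x(tP-1)$ is zero or equals $-p_l\mathbf 1_l$ for some $l\in(j,j+t]$.*

**Theorem 3.** *Suppose Assumptions 1 and 2 hold with $\bar\tau\ge1$. Let $t\ge1$, $L\ge\max\{T,t+h\}$ and $y_L\le\omega_T$, and put $c=\lfloor(L-t+1)/h\rfloor$. If a homogeneous function certifies the gain $\mu$ on $\mathcal T_L$ with a window of $t$ rounds, then*
$$\mu\ge\max\Big\{\Gamma,\ \frac{h}{\sigma q^{t-1}+1/c}\Big\}.$$

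*Proof.* Applied to the constant solution $x=d'-d$, (10) gives $|x|\le V(x)\le\mu|w'-w|$. By Theorem 2c), $\mu\ge\Gamma>1/(q-1)$.

Put $R_l=\mu/V(-\mathbf 1_l)\in(0,\mu]$. By homogeneity, for all $p\ge0$ and $\epsilon>0$,
$$V(-p\mathbf 1_l)\le\mu\epsilon\iff p\le\epsilon R_l.\tag{12}$$
The numbers $R_l$ do not depend on $\epsilon$, so each part of the tree can be tested at its own noise level. Fix $j\le L-t$ and let
$$\epsilon=\frac{\omega_{j+t}}{(q-1)\mu}.$$
By (3), for $j<l\le j+t$,
$$\epsilon<\omega_l,\qquad \epsilon R_{j+t}\le y_{j+t},\qquad s_l\le2q^{t-1}\omega_{j+t}=\sigma q^{t-1}\mu\epsilon.\tag{13}$$

Start with all parameters of Lemma 5 equal to zero. Raise $\nu_{j+1}$ continuously to $\epsilon$, then $\nu_{j+2}$, and so on up to $\nu_{j+t}$. Finally raise $p_{j+t}$ to $\epsilon R_{j+t}$. By (13), all these values are admissible. Stop at the first moment when $p_m=\epsilon R_m$ for some $m\in(j,j+t]$.

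At that moment $p_m>0$. By (11), either $p_{j+t}$ or some $\nu_l$ with $l>m$ is positive. The order of the increases then gives $\nu_l=\epsilon$ for $j<l\le m$.

Also, $p_l\le\epsilon R_l$ for all $l\in(j,j+t]$. So the solution of Lemma 5 has $V\le\mu\epsilon$ at times $0,\dots,M$. By (10) and (12), $p_j\le\epsilon R_j$. On the other hand, (11) gives $p_j\ge p_m+\sum_{l=j+1}^m(\epsilon-s_l)$. Since $s_l=0$ unless $h\mid l$, (13) yields
$$R_j\ge R_m+(m-j)-\sigma q^{t-1}\mu\big(\lfloor m/h\rfloor-\lfloor j/h\rfloor\big).\tag{14}$$

Thus every $j\le L-t$ has an $m\in(j,j+t]$ satisfying (14). Apply this repeatedly from $j=0$ until an index $m>L-t$ is reached. The inequalities telescope to
$$\mu\ge R_0\ge\lfloor m/h\rfloor\,(h-\sigma q^{t-1}\mu).$$
As $\lfloor m/h\rfloor\ge c\ge1$, we obtain $h-\sigma q^{t-1}\mu\le\mu/c$. ∎

### 3.2 Converse results

The next theorem shows that a longer window removes the loss, and so does a non-homogeneous function. Part b) adapts the familiar passage from finite-step to one-step Lyapunov functions through a weighted maximum; compare (Geiselhart et al. 2014).

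**Theorem 4.** *Suppose Assumptions 1 and 2 hold and $\mathcal G\in\mathbb G(\mathcal D,\zeta)$.*

*a) With a window of $t\ge h$ rounds, $|\cdot|$ certifies the gain $\min\{t,\Gamma\}+hq^{h-1-t}/\sigma$. If $t\ge T$, it certifies $\Gamma$.*

*b) Some function $V$ with $|\cdot|\le V\le e|\cdot|$ certifies the gain $eT$ with a window of one round.*

*Proof.* a) Let $k\ge M$ and $r=\max_{k-M\le k'\le k}|x(k')|$. Put $\lambda=\min\{t,\Gamma\}\ge h$ and $\rho=q^{h-1-t}/\sigma$. We claim that for $i\notin S$,
$$(1+\rho)|x_i(k+1)|\le\rho r+(\rho h+\lambda)\|u\|.\tag{15}$$
This is (10) with $\kappa=\rho/(1+\rho)$ and the stated gain.

A trace from $(i,k+1)$ can be continued for $t$ steps unless it meets a source, and these steps land in $[k-M,k]$. A true trace meets a source within $h$ steps. Hence $x_i(k+1)\le h\|u\|$, which suffices for positive errors.

Now put $z=-x_i(k+1)$ and follow a minimizing trace. Let $m$ be the first index with $i_m\notin\mathcal C(i_{m-1})\setminus S$. By Definition 1, $m\le h$. If $i_m\in S$, then (7) gives $z\le h\|u\|$. Otherwise put $y=d_{i_{m-1}}=d_i-W_{m-1}$. By (1), the first $m$ steps have excess at least $\sigma y$, so (7) gives
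$$z\le r-\sigma y+h\|u\|.$$
Continue to step $t$ or to a source. In the latter case $Z\le0$. In the former, the second bound in (6), applied from $i_{m-1}$, gives $Z\le q^{m-1-t}y\le\rho\sigma y$. In both cases (8) yields
$$z\le\rho\sigma y+\lambda\|u\|.$$
Adding $\rho$ times the previous inequality proves (15). If $t\ge T$, then $Z\le0$ at the end of every such trace by (6), and (10) holds with $\kappa=0$ and $\mu=\Gamma$.

b) Let $\kappa=1-1/T$. Consider all walks $\pi=(i_0,\dots,i_m)$ with $0\le m<T$. Define $V(x)$ as the largest of the terms
$$\kappa^{-m}\big(-x_{i_m}-\ell(\pi)\big)\qquad\text{and, when }\ell(\pi)=0,\qquad\kappa^{-m}x_{i_m}.$$
The terms with $m=0$ give $V\ge|\cdot|$, and $\kappa^{1-T}<e$ gives $V\le e|\cdot|$.

Take a term at a time $k+1\ge P$. It is nonpositive if $i_m\in S$. Otherwise extend $\pi$ by one step of a trace from $(i_m,k+1)$, minimizing for the first type of term and true for the second. This step lands at a time $k'\in[k+1-P,k]$. By Lemma 4, the term is at most $\kappa Y+e\|u\|$, where $Y$ is the corresponding expression for the extended walk at time $k'$.

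If $m+1<T$, then $Y\le V(x(k'))$. If $m+1=T$, then $Y\le0$. For the first type this follows from $d_{i_0}\le W_T$ in (6) and the nonnegativity of the estimates. For the second, a walk with zero excess and $T\ge h$ steps ends in $S$. So (10) holds with $(1-\kappa)\mu=e$. ∎

Let $\mu_t$ be the infimum of all $\mu$ such that every graph in $\mathbb G(\mathcal D,\zeta)$ has a homogeneous function certifying $\mu$ with a window of $t$ rounds.

**Corollary 2.** *Suppose Assumptions 1 and 2 hold, $\bar\tau\ge1$ and $\mathcal D\le K$. Put*
$$m_t=\max\{\Gamma,\ (\mathcal D-1)(K-1)q^{1-t}\}.$$
*Then $\mu_t\ge m_t$ for $t\ge1$, and $\mu_t\le3m_t$ for $t\ge h$. In particular,*
$$\mu_{\mathcal D}\ge e^{-1/2}(\mathcal D-1)(K-1).$$
*Moreover, for fixed $C$ and $\mathcal D\to\infty$, the inequality $\mu_t\le C\Gamma$ requires $t\ge(1-o(1))\Gamma$.*

*Proof.* The lower bound is Theorem 3 with $L\to\infty$. Theorem 4a) gives $\mu_t\le(1+q^{h-2})m_t$. As $h\sigma\le1$, we have $q^h\le e^{1/2}$, which gives both the factor 3 and the bound on $\mu_{\mathcal D}$.

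Finally, Lemma 2 gives $\Gamma=(2+o(1))K\ln\mathcal D$. If $\mu_t\le C\Gamma$, then $(t-1)\ln q\ge\ln\mathcal D-O(\ln\ln\mathcal D)$. The last claim follows from $1/\ln q\ge2K-2$. ∎

In this regime, a homogeneous function comes within a constant factor of $\Gamma$ only if its window covers almost the whole worst-case settling time.

## 4 Numerical comparison

The table evaluates the formulas above for $\bar\tau\ge1$. Its first column has the parameters of the first trial in (Mo et al. 2023).

| | $\mathcal D=K=14$ | $\mathcal D=K=100$ |
|---|---|---|
| Gain $\mathcal DK$ certified in (Mo et al. 2023) | 196 | 10000 |
| Any homogeneous function, same window | $\ge103$ | $\ge5950$ |
| Theorem 4b), window of one round | $\le177$ | $\le2289$ |
| Optimal gain rounded up, $T=\lceil\Gamma\rceil$ | 65 | 842 |

These are worst cases over $\mathbb G(\mathcal D,\zeta)$. The graphs simulated in (Mo et al. 2023) have unit weights, for which Definition 3 gives $\gamma(\mathcal G)=\max_id_i$. In that first trial, with noise $0.01$, Theorem 1 gives the ultimate bound $0.13$. The error reported there is about $0.1$.

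## 5 Conclusion

For $\mathcal D\ge4$ and $\zeta\ge1/3$, we have found the exact worst-case transient and ISS gain of the biased min-consensus protocol on undirected graphs. No algorithm that is exact for constant weights has a smaller worst-case gain. When delays are allowed and $\mathcal D\le K$, the earlier gain $\mathcal DK$ is optimal, up to a constant, among homogeneous Razumikhin-type functions with the same window.

Two questions remain open. Theorem 3 uses delays to isolate the error at one node, and does not cover $\bar\tau=0$. Also, when $\mathcal D$ is much larger than $K$, our bounds on $\mu_t$ may differ by a factor of up to $1+q^{h-2}$.

## Appendix

**Proof of Lemma 1:** Label $v_j$ with $y_j$ and each source with zero. Across every edge the labels differ by exactly its weight, and every $v_j$ has a neighbor with a smaller label. Hence the labels are the distances, and the true constraining nodes are the neighbors with smaller labels.

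A descending sequence uses at most $h-1$ path edges and one source edge, so it has at most $\mathcal D$ nodes. At the lower end of a path edge, with label $y$, the right side of (1) is $\zeta(qy+(q-1)y)=y$. At a source, (1) is trivial.

If $\phi(t+1)>0$, then (3) gives $\omega_{t+1}<1-\Omega_t\le y_t$. Since $y_{t+1}\ge y_t-\omega_{t+1}$,
$$\phi(t+1)\le\frac{1-\Omega_t-\omega_{t+1}}{y_t-\omega_{t+1}}\le\frac{1-\Omega_t}{y_t}=\phi(t).\qquad∎$$

**Proof of Lemma 2:** Write (4) as $\phi(t)=[1-A(t)]_+$, and let $B=\frac12\sum_{l=0}^{h-3}q^{-l}$. For $t=ch+b\ge h$, put $m=b+(c-1)(h-2)$. Summing the geometric series gives
$$BA(t)=q^m-q^{b-h+2}\in[q^m-q,\,q^m],\qquad \frac{h-2}{h}(t-h)\le m\le t-h .$$
From $A(T)\ge1$, and from $A(T-1)<1$ when $T>h$, it follows that
$$\frac{\ln B}{\ln q}\le T-h\le1+\frac h{h-2}\cdot\frac{\ln(B+2)}{\ln q}.$$
Since $1/2\le B\le h/2$, we have $\frac h{h-2}\ln(B+2)=\ln B+O(1)$. Since $1-1/q=1/(2K-1)$,
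$$(1-e^{-1})\min\{h-2,2K-1\}\le2B\le\min\{h-2,2K-1\}.$$
So $\ln B=\ln\min\{\mathcal D,K\}+O(1)$. Finally, $2K-2\le1/\ln q\le2K-1$ and $T-1<\Gamma\le T$. Together with $\ln K\le K$, these prove the claim. ∎

**Proof of Lemma 3:** If $j\in\mathcal N(i)\setminus\mathcal C(i)$, then (1) and symmetry give $(1+\sigma)d_i\le d_j+w_{ij}\le d_i+2w_{ij}$. Thus
$$d_j+w_{ij}\ge(2q-1)d_i,\qquad w_{ij}\ge(q-1)d_i.\tag{16}$$
Call a step from $i$ to $j$ *tight* if $j\in\mathcal C(i)\setminus S$. Define the nondecreasing maps $f(a)=a/q$ and $g(a)=[qa-\sigma]_+$ of $[0,1]$ into itself. Assign $H=f$ to a tight step and $H=g$ to any other. We claim that
$$w_{ij}+(1-a)d_j\ge(1-H(a))\,d_i,\qquad\forall a\in[0,1].\tag{17}$$
There are three cases.

1. For a tight step, the left side is $d_i-ad_j$. As $i\notin\mathcal C(j)$, (16) gives $d_i=d_j+w_{ij}\ge qd_j$, which proves (17).
2. For $j\in\mathcal C(i)\cap S$, the left side is $d_i$.
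3. For $j\notin\mathcal C(i)$, the left side is $aw_{ij}+(1-a)(d_j+w_{ij})$. By (16) this is at least $(1+\sigma-qa)d_i$.

Let $H_1,\dots,H_t$ be the maps assigned to the steps of a walk. Applying (17) from the last step to the first gives
$$d_{i_0}-W_t-(1-a)d_{i_t}\le(H_1\circ\dots\circ H_t)(a)\,d_{i_0}.\tag{18}$$
As $q-1/q\le\sigma$, we have $g\le f$. With $a=1$, this proves the second bound in (6).

As in Lemma 3 of (Mo et al. 2023), the effective diameter limits runs of tight steps: any $h$ consecutive maps include a $g$. Moreover,
$$g\circ f(a)=[a-\sigma]_+\le[a-\sigma/q]_+=f\circ g(a).$$
Hence a composition of $n$ maps that includes a $g$ is at most $f^{n-1}\circ g$. For $t=ch+b$ it follows that
$$H_1\circ\dots\circ H_t\le\Phi_t:=(f^{h-1}\circ g)^c\circ f^b .$$
The $j$th factor of $\Phi_t$ is the map $a\mapsto[ay_j-s_j]_+/y_{j-1}$. By (3),
$$\Phi_t(a)=[1-\Omega_t-(1-a)y_t]_+.\tag{19}$$
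This vanishes at $a=1-\phi(t)$, so (18) gives the first bound in (6).

It remains to bound $\gamma(\mathcal G)$. Put $\theta=\Gamma-T+1\in(0,1]$. A critical walk with count above $\Gamma$ would have at least $T$ steps and satisfy $W_{T-1}+\theta w_T<d_{i_0}$. We show that this is impossible. Let
$$a_f=1-\theta(q-1)/q,\qquad a_g=1-\theta(q-1),$$
so that $0\le a_g\le a_f\le1$. Take $a=a_f$ if $H_T=f$, and $a=a_g$ otherwise. Since $g(1)=2-q$, (17) at the argument 1 gives $\theta w_T\ge(1-a)d_{i_{T-1}}$. By (18), it suffices to show that $H_1\circ\dots\circ H_{T-1}(a)=0$.

Let $\bar a=1-\theta\omega_T/y_{T-1}$, which equals $a_g$ if $h\mid T$ and $a_f$ otherwise. By (5) and (19), $\Phi_{T-1}(\bar a)=0$. This settles every case with $a\le\bar a$.

In the remaining case, $h\mid T$ and $H_T=f$. The last $h-1$ of the maps $H_1,\dots,H_{T-1}$ then include a $g$. Since
$$g(a_f)=[2-q-\theta(q-1)]_+\le a_g/q,$$
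their composition at $a_f$ is at most $f^{h-1}(a_g)$. The preceding maps form complete blocks of length $h$. So the whole composition is at most $\Phi_{T-1}(a_g)=0$. ∎

**Proof of Lemma 4:** a) Each step gives $x_i(k)\le x_j(k_j)+\|u\|$. A true trace is an initial part of a shortest path to $S$, which gives the bounds on $t$.

b) We have $\hat d_{i_0}(k)=\hat d_{i_t}(k')+\sum_lw'_l$, where the perturbed weights obey $w'_l>0$ and $w'_l\ge w_l-\|u\|$. This proves (7), and also (8) when $t\le\gamma(\mathcal G)$.

If $t>\gamma(\mathcal G)$, then $W_t\ge d_{i_0}$, since otherwise $\pi$ would extend to a critical walk with count above $t$. So the first $m$ steps of $\pi$ form a critical walk for some $m$, with count $m-1+\theta\le\gamma(\mathcal G)$. Dropping nonnegative terms,
$$\hat d_{i_0}(k)\ge\sum_{l<m}w'_l+\theta w'_m\ge d_{i_0}-\gamma(\mathcal G)\|u\|.\qquad∎$$

**Proof of Lemma 5:** Take $x(k)=0$ for $k<0$ and $x(0)=-p_{j+t}\mathbf 1_{j+t}$. Suppose a round starts at time $k$ with $x(k-1)=0$ and $x(k)=-p_l\mathbf 1_l$. The only noise in this round is $u_{v_{l-1}v_l}(k+\delta)=-\nu_l$, and the schedule is as follows.

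1. At time $k+1$ all nodes update with delay one, except that $v_l$ does not update if $\delta\ge1$.
2. If $\delta\ge1$, the only update at times $k+2,\dots,k+\delta+1$ is that of $v_l$ at $k+\delta+1$, with zero delay.
3. At times $k+\delta+2,\dots,k+P$ all nodes update. All delays are zero, except that the edge $\{v_{l-1},v_l\}$ has delay $\bar\tau$ at time $k+P$.

The third phase is nonempty because $\bar\tau\ge1$. Successive updates of any node are at most $\delta+1$ steps apart, so Assumption 2 holds.

With one exception, every update reads exact estimates and nominal weights, and so returns the true distance. Hence $x=-p_l\mathbf 1_l$ on $[k,k+\delta]$, and $x=0$ on $[k+\delta+1,k+P-1]$.

The exception is $v_{l-1}$ at time $k+P$. It reads $v_l$ at time $k+\delta$ and obtains the candidate
$$y_l-p_l+\omega_l-\nu_l=y_{l-1}-(p_l+\nu_l-s_l).$$
Its other candidates are at least $y_{l-1}$. If this one exceeds $y_{l-1}$, then $s_l>0$, so $v_{l-1}$ is joined to a source that offers $y_{l-1}$. Thus $x(k+P)=-p_{l-1}\mathbf 1_{l-1}$ and $x(k+P-1)=0$, and the next round can start. After $t$ rounds, continue synchronously without noise. ∎
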